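\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\prb}[1]{\textnormal{\scshape #1}}
\newcommand{\xor}{\mathbin{\triangle}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\Ot}{\widetilde{O}}

\title{Conditionally optimal exponents for diverse solutions of tractable \prb{SAT}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a $2$CNF, Horn, or dual Horn formula with $n$ variables and length $L$, we ask for two satisfying assignments at Hamming distance at least $d$.
Gima et al.\ showed that this problem is W[1]-hard and solved it in time $f(d)\,n^dL^{O(1)}$.
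We determine how far this exponent can be lowered.
The problem can be solved in time $f(d)\,L^{\omega d/12+2}$, where $\omega$ is the matrix multiplication exponent, and the coefficient $\omega/12<0.198$ is optimal under the Clique conjecture.
The same exponent suffices for any fixed number of assignments at pairwise distance at least $d$.
For $2$CNF formulas and each fixed $d\ge5$, the problem is unconditionally equivalent to detecting a clique of size $\ceil{d/2}$ in an $n$-vertex graph.
We also classify all finite Boolean constraint languages: the problem is fixed-parameter tractable, or NP-hard for $d=1$, or its optimal coefficient under the Clique conjecture is $\omega/24$ or $\omega/12$.
\end{abstract}

\section{Introduction}
A list of solutions offers a real choice only when its members differ substantially.
This has led to a systematic study of \emph{diverse} solutions in parameterized complexity~\cite{Baste}.
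For satisfiability, the basic task is to find two satisfying assignments that are far apart.
Its approximability was classified by Crescenzi and Rossi~\cite{CR}, and exponential-time algorithms appear in~\cite{AT,Austrin}.

Gima, Iwamasa, Kobayashi, Kurita, Otachi, and Saito~\cite{Gima} took the required distance as the parameter and considered formulas for which a single solution is easy to find.
We identify a satisfying assignment, or \emph{model}, with its set of true variables.

\begin{tcolorbox}
\begin{description}\setlength{\itemsep}{0pt}
\item[Problem.] \prb{Diverse Pair of Solutions}
\item[Input.] A CNF formula $\varphi$ with $n$ variables, $m$ clauses, and length $L$.
\item[Parameter.] $d$
\item[Task.] Determine whether $\varphi$ has models $S_1,S_2$ with $|S_1\xor S_2|\ge d$.
\end{description}
\end{tcolorbox}

\begin{theorem}[\cite{Gima}]\label{thm:known}
\prb{Diverse Pair of Solutions} is fixed-parameter tractable for XOR formulas.
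For $2$CNF, Horn, and dual Horn formulas it is \emph{W[1]}-hard and solvable in time $2^d\binom{n}{d}L^{O(1)}$.
\end{theorem}

Misra, Mittal, and Rai~\cite{MMR} independently proved the tractability for XOR formulas and the hardness for $2$CNF formulas.
The algorithm in Theorem~\ref{thm:known} tries every choice of $d$ variables on which the two models should differ.
In this paper, we ask how much of this search is necessary.
Our answer covers more than two solutions and other diversity measures as well.
A \emph{requirement} consists of integers $k\ge2$ and $d\ge1$ and a nonempty upward-closed set $P\subseteq\{0,\dots,d\}^{\binom k2}$ that does not contain the zero vector.

\begin{tcolorbox}
\begin{description}\setlength{\itemsep}{0pt}
\item[Problem.] \prb{Diverse Solutions}
\item[Input.] A CNF formula $\varphi$ and a requirement $(k,d,P)$.
\item[Parameter.] $k+d$
\item[Task.] Determine whether $\varphi$ has models $S_1,\dots,S_k$ with $\bigl(\min\{d,|S_i\xor S_j|\}\bigr)_{i<j}\in P$.
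\end{description}
\end{tcolorbox}

The \emph{rank} of a requirement is the least integer $r$ such that $P$ contains the vector whose entries all equal $\min\{d,2r\}$.
Thus $1\le r\le\ceil{d/2}$.
Asking for minimum pairwise distance at least $d$ has rank $\ceil{d/2}$ for every $k$.
Asking for the pairwise distances to sum to at least $d$ has rank $\ceil{d/(k(k-1))}$.
We show that the rank governs the exponent of the running time.

\begin{table}[t]
\centering
\caption{Running times for \prb{Diverse Pair of Solutions}, with factors $f(d)L^{O(1)}$ omitted.
In the last two columns the coefficient of $d$ is optimal, under the Hyperclique conjecture for $n^{d/2}$ and under the Clique conjecture otherwise.}
\label{tab:results}
\smallskip
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
 & Known~\cite{Gima} & In terms of $n$ & In terms of $L$\\\hline
$2$CNF (Thm.~\ref{thm:lower}, Cor.~\ref{cor:upper}) & $n^d$ & $n^{\omega d/6}$ & $L^{\omega d/12}$\\\hline
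Horn, dual Horn (Thm.~\ref{thm:lower}, Cor.~\ref{cor:upper}) & $n^d$ & $n^{d/2}$ & $L^{\omega d/12}$\\\hline
Implications and disequalities (Thm.~\ref{thm:class}) & $n^d$ & $n^{\omega d/12}$ & $L^{\omega d/24}$\\\hline
\end{tabular}}
\end{table}

Table~\ref{tab:results} lists our bounds for pairs.
The lower bounds come from a simple reduction from clique problems (Section~\ref{sec:lower}), and most of the work goes into showing that they are tight.
The main step is that a requirement of rank $r$ can be decided by a bounded number of searches for \emph{one} model with at least $r$ true variables (Section~\ref{sec:halving}).
For pairs, this halves the exponent.
We then show that such a search, in a Horn formula with clauses of any width, has the same leading exponent as the standard search for an $r$-clique among $\sqrt m$ vertices (Section~\ref{sec:upper}).

Under the two conjectures, Horn formulas are therefore harder than $2$CNF formulas in terms of $n$, but not in terms of $L$.
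We determine the entire transition.
For Horn formulas with at most $n$ variables and at most $n^\gamma$ clauses, the optimal time is $f(d)\,n^{g(\gamma)d}L^{O(1)}$, where
\[
g(\gamma)=
\begin{cases}
\omega\gamma/12 & \text{if } 0<\gamma\le2,\\
\omega/6 & \text{if } 2\le\gamma\le\omega,\\
\gamma/6 & \text{if } \omega\le\gamma\le3,\\
1/2 & \text{if } 3\le\gamma.
\end{cases}
\]
For $2$CNF formulas, we obtain an equivalence with $r$-\prb{Clique} that needs no conjecture and loses nothing in the exponent (Theorem~\ref{thm:equiv}).
For instance, finding two models at distance at least five is equivalent to detecting a triangle.
Finally, we classify \prb{Diverse Pair of Solutions} for all finite Boolean constraint languages (Section~\ref{sec:class}).
Exactly one further coefficient, $\omega/24$, appears.

\paragraph{Closest earlier work.}
Kratsch, Marx, and Wahlstr\"om~\cite{KMW} classified the parameterized complexity of finding one model with at least $r$ true variables.
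K\"unnemann and Marx~\cite{KM} studied the exponent, in terms of $n$, of finding one with exactly $r$ true variables.
We borrow their notion of representing a relation and their idea of fixing three variables at the price of two.
Fritsch, K\"unnemann, Redzic, and Stie{\ss}~\cite{FKRS} studied the latter problem for sparse instances.
They obtained time $m^{\omega r/6+O(1)}$ for implications and binary negative clauses, and for independent sets in hypergraphs they obtained a trade-off with the same shape as $g$ for $\gamma\ge2$.
The ideas of solving large sparse groups greedily and of handling a few wide clauses on top of matrix multiplication are theirs.
Section~\ref{sec:upper} carries these ideas over to arbitrary Horn formulas.

The family of models built in Section~\ref{sec:halving} is in the spirit of Kumabe's max-distance sparsifiers~\cite{Kumabe}; see~\cite{Ashok} for another oracle-based framework.
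What is specific to our construction is that it queries only the parameter $r$ instead of $d$.
The threshold $d/2$ is suggested by Kleitman's theorem on set families of small diameter~\cite{Kleitman}, which we do not use.

\section{Preliminaries}

\paragraph{Boolean formulas.}
The length $L$ of a formula is the number of variables plus the number of literal occurrences.
A variable need not occur in any clause.
We assume that $m\ge1$, that no clause is repeated, and that no clause repeats a variable.
A clause is \emph{negative} if all its literals are negative, and an \emph{implication} if it has the form $\neg x\lor y$.
A formula is \emph{Horn} if no clause has two positive literals, \emph{dual Horn} if no clause has two negative literals, and \emph{antimonotone} if all clauses are negative.
We call it \emph{simple} if each clause is negative, an implication, or a unit clause.
A satisfiable Horn formula has an inclusion-wise least model, which unit propagation finds in linear time.
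A Horn formula is \emph{normalized} if $\emptyset$ is a model.

Replacing a variable by its negation everywhere preserves the distances between models.
Negating all variables turns a dual Horn formula into a Horn formula.
For a $2$CNF formula, we find a model in linear time (or reject) and negate its true variables.
Every clause then has a negative literal, so the result is simple.
Hence our algorithms only need to handle Horn formulas.
Substituting constants preserves the properties of being Horn, simple, and $2$CNF.

\paragraph{Fine-grained complexity.}
We write $[j]=\{1,\dots,j\}$, and $f$ always denotes a computable function.
Let $\omega<2.372$ be the matrix multiplication exponent~\cite{Alman}.
As is customary, $\omega$ in an upper bound stands for any fixed number slightly larger than this exponent.
The problem $r$-\prb{Clique} asks whether an $N$-vertex graph has a clique of size $r$.
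For fixed $r\ge3$, Ne\v{s}et\v{r}il and Poljak's algorithm~\cite{NP} counts such cliques in time $O(N^{\kappa(r)})$, where
\[
\kappa(r)\coloneqq\omega\floor{r/3}+(r\bmod 3).
\]
The function $\kappa$ is nondecreasing on the nonnegative integers, and $\kappa(r)\le\omega r/3+2/3$.

A \emph{clique} of an $h$-uniform hypergraph is a vertex set all of whose $h$-subsets are edges.
We use the following standard assumptions, in the form given in~\cite{KM}.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{Clique conjecture:} for no $\varepsilon>0$ can $r$-\prb{Clique} be solved in time $f(r)N^{(\omega/3-\varepsilon)r+O(1)}$.
\item \emph{Hyperclique conjecture:} for no $\varepsilon>0$ can a clique of size $r$ in an $N$-vertex $3$-uniform hypergraph be detected in time $f(r)N^{(1-\varepsilon)r+O(1)}$.
\end{itemize}
A quantity is \emph{bounded} if it is at most a computable function of $k$ and $d$.
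Outside exponents, $O(\cdot)$ hides bounded factors, and $\Ot(\cdot)$ also hides polylogarithmic factors.
An $O(1)$ in an exponent does not depend on the parameters.

\section{Lower bounds for antimonotone formulas}\label{sec:lower}
We begin with the lower bounds.
Antimonotone formulas are Horn, and negating all variables gives the same bounds for dual Horn formulas.

\begin{theorem}\label{thm:lower}
Let $\varepsilon,\gamma>0$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] Fix a requirement of rank $r\ge3$ and a real $c\ge2$.
If \prb{Diverse Solutions} for antimonotone $2$CNF formulas is solvable in time $O(n^c)$ or in time $O(L^{c/2})$, then $r$-\prb{Clique} is solvable in time $O(N^c)$.
\item[(b)] Under the Clique conjecture, \prb{Diverse Pair of Solutions} for antimonotone $2$CNF formulas is not solvable in time $f(d)L^{(\omega/12-\varepsilon)d+O(1)}$.
\item[(c)] \prb{Diverse Pair of Solutions} for antimonotone formulas with at most $n$ variables and at most $n^\gamma$ clauses is not solvable in time $f(d)\,n^{(g(\gamma)-\varepsilon)d}L^{O(1)}$.
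For $\gamma\le\omega$, this holds for $2$CNF formulas under the Clique conjecture.
For $\gamma\ge\omega$, it holds for $3$CNF formulas under the Hyperclique conjecture.
\end{enumerate}
\end{theorem}

Let $H$ be an $h$-uniform hypergraph on a set $V$ of $N$ vertices, where $h\in\{2,3\}$.
The formula $\varphi_H$ has a variable $x_{v,i}$ for each $v\in V$ and $i\in[k]$.
It contains the clause $\neg x_{u,i}\lor\neg x_{v,j}$ for all $u,v\in V$ and $i<j$.
It also contains $\bigvee_{v\in F}\neg x_{v,i}$ for every $i\in[k]$ and every $h$-set $F\subseteq V$ that is not an edge.
The formula has $kN$ variables and length $O(N^h)$.

\begin{lemma}\label{lem:reduction}
If $H$ has a clique of size $r$, then $\varphi_H$ has $k$ models at pairwise distance $2r$.
Otherwise, every model has size at most $r-1$, and any two models are at distance at most $2r-2$.
\end{lemma}
\begin{proof}
The models are exactly the sets $\{x_{v,i}:v\in C\}$ with $i\in[k]$ and $C$ a clique of $H$.
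The $k$ models given by one clique are pairwise disjoint.
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:reduction} and the definition of rank, $\varphi_H$ is a yes-instance for a requirement of rank $r$ if and only if $H$ has a clique of size $r$.
Taking $h=2$ gives (a).
With $k=2$ and $d=2r$, an algorithm as in (b) would solve $r$-\prb{Clique} in time $O(N^{(\omega/3-4\varepsilon)r+O(1)})$.

For (c), again let $k=2$ and $d=2r$.
The formula $\varphi_H$ has at most $n$ variables and at most $n^\gamma$ clauses for some $n=O(N^\lambda)$, where $\lambda=\max\{1,h/\gamma\}$.
An algorithm as in (c) would detect the clique in time $O(N^{(2\lambda g(\gamma)-2\lambda\varepsilon)r+O(1)})$.
We have $2\lambda g(\gamma)=\omega/3$ if $h=2$ and $\gamma\le\omega$, and $2\lambda g(\gamma)=1$ if $h=3$ and $\gamma\ge\omega$.
\end{proof}

\section{Reduction to finding one large model}\label{sec:halving}
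The construction above hides the search for one model of size $r$ in a requirement of rank $r$.
In this section, we show that such searches are all that is ever needed.
In the problem \prb{Large Model}, we are given a normalized Horn formula and an integer $w\ge1$.
The task is to find a model of size at least $w$ or to report that there is none.

\begin{theorem}\label{thm:halving}
For a Horn formula $\varphi$ and a requirement of rank $r$, \prb{Diverse Solutions} can be solved in time $O(L)$ plus the time for $2^{O(k^2d^3)}$ calls to \prb{Large Model}.
Each call has $w\le r$, and its formula is obtained from $\varphi$ by substituting constants.
\end{theorem}

We may assume that $\varphi$ is satisfiable.
We build a rooted tree in which every node $v$ carries a satisfiable formula $\varphi_v$ consisting of $\varphi$ and some unit clauses.
The root carries $\varphi$.
Let $K_v$ be the least model of $\varphi_v$.
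Let $w_v$ be the largest $w\in\{0,\dots,r\}$ such that some model $T$ of $\varphi_v$ satisfies $|T\setminus K_v|\ge w$.
Choose such a model $T_v$ and a set $R_v\subseteq T_v\setminus K_v$ of size $w_v$.
To compute these objects, we substitute $1$ for the variables in $K_v$ and $0$ for the variables of the added negative unit clauses, and we call \prb{Large Model} at most $r$ times.
The maximality of $w_v$ gives the following.

\begin{observation}\label{obs:shallow}
If $w_v<r$, then $T_v=K_v\cup R_v$, and every model $S$ of $\varphi_v$ satisfies $|S\xor K_v|\le|R_v|$.
\end{observation}

The children of $v$ correspond to the truth assignments to $R_v$ that extend to models of $\varphi_v$.
Each child adds its assignment as unit clauses.
In particular, if $R_v=\emptyset$, then $v$ has one child, which carries the same formula.
Put $b\coloneqq k(d+2r+1)$, and build $2rkb$ levels of the tree.
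Since $r\le d$, there are $2^{O(k^2d^3)}$ nodes.
Let $\mathcal R$ be the family of all sets $K_v$ and $T_v$; these are models of $\varphi$.
We say that $\mathcal R$ is \emph{spread} if it has $k$ members at pairwise distance at least $2r$.

\begin{lemma}\label{lem:exchange}
Suppose that $\mathcal R$ is not spread, and let $S_1,\dots,S_k$ be models of $\varphi$.
Then some $T\in\mathcal R$ satisfies $|T\xor S_j|\ge\min\{d,|S_1\xor S_j|\}$ for all $j\ge2$.
\end{lemma}
\begin{proof}
The nodes $v$ for which $S_1$ is a model of $\varphi_v$ form a path with one node on each level.
The sets $K_v$ are nondecreasing along this path.
They take at most $2r(k-1)$ different values, as otherwise choosing every $2r$-th value would show that $\mathcal R$ is spread.
Hence some $b$ consecutive nodes have the same least model $K$.
Name these nodes $1,\dots,b$ from top to bottom.
For $i<b$, the step from node $i$ to node $i+1$ sets all of $R_i$ to false, because $R_i\cap K=\emptyset$ and the least model does not change.
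Therefore
\begin{equation}\label{eq:avoid}
R_i\cap T_j=\emptyset\qquad\text{for all } 1\le i<j\le b.
\end{equation}
In particular, $R_1,\dots,R_b$ are pairwise disjoint.

Let $I=\{i\in[b]:w_i=r\}$.
We claim that $|I|<k(r+1)$.
For $i<j$ in $I$, say that $j$ is \emph{close to} $i$ if $|T_i\xor T_j|<2r$.
In that case $T_i$ meets $R_j$, since otherwise $T_i\xor T_j$ would contain $R_i\cup R_j$ by~\eqref{eq:avoid}.
Suppose that $j_1<\dots<j_c$ are close to $i$.
By~\eqref{eq:avoid}, the set $T_i\setminus T_{j_c}$ contains $R_i$ and an element of each of $R_{j_1},\dots,R_{j_{c-1}}$.
Thus $r+c-1<2r$, and so at most $r$ indices are close to $i$.
Now repeatedly select the smallest remaining index of $I$ and discard the indices close to it.
If $|I|\ge k(r+1)$, this selects $k$ models $T_i$ at pairwise distance at least $2r$, a contradiction.
This proves the claim.

Let $Z$ be the union of the sets $K\xor S_j$ over those $j\ge2$ for which $|K\xor S_j|<d+r$.
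Then $|Z|<k(d+r)<b-|I|$.
As the sets $R_i$ are pairwise disjoint, there is an $i\in[b]\setminus I$ with $R_i\cap Z=\emptyset$.
We take $T=T_i$, which equals $K\cup R_i$ by Observation~\ref{obs:shallow}.
Let $j\ge2$.
If $|K\xor S_j|<d+r$, then $R_i$ is disjoint from $K\xor S_j$, and Observation~\ref{obs:shallow} yields
\[
|T\xor S_j|=|R_i|+|K\xor S_j|\ge|S_1\xor K|+|K\xor S_j|\ge|S_1\xor S_j|.
\]
Otherwise, $|T\xor S_j|\ge|K\xor S_j|-|R_i|\ge d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halving}]
We compute $\mathcal R$ and test all $k$-tuples of its members against the requirement.
If $\mathcal R$ is spread, some tuple passes by the definition of rank.
Otherwise, suppose that models $S_1,\dots,S_k$ meet the requirement.
By Lemma~\ref{lem:exchange}, we can replace them one at a time by members of $\mathcal R$ without decreasing any of the values $\min\{d,|S_i\xor S_j|\}$.
Since $P$ is upward-closed, some tuple from $\mathcal R$ passes.
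\end{proof}

\section{Matching algorithms for \texorpdfstring{$2$}{2}CNF, Horn, and dual Horn formulas}\label{sec:upper}
By Theorem~\ref{thm:halving}, it remains to solve \prb{Large Model} for bounded $w$.
Put
\[
\nu\coloneqq\min\{n,\sqrt m\}\qquad\text{and}\qquad
\tau(w)\coloneqq\max\{m,\nu^\omega\}^{\floor{w/3}}\,\nu^{\,w\bmod3}.
\]
The value $\tau(w)$ is nondecreasing in $w$, $n$, and $m$.
It satisfies $m\,\tau(w)\le\tau(w+3)$ and $\tau(w)\le m^{\kappa(w)/2}$.
We first solve an auxiliary constraint problem, then simple formulas, and then all Horn formulas.

\begin{lemma}\label{lem:csp}
Let $j$ be bounded and let $M\ge U$.
Consider a bounded number of constraints on $j$ variables with domain $[U]$.
Suppose that each constraint is given by a list of at most $M$ tuples, which are either its allowed tuples or its disallowed tuples.
Then we can find a solution, or report that there is none, in time
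$\Ot\bigl(M+\max\{M,U^\omega\}^{\floor{j/3}}U^{j\bmod3}\bigr)$.
\end{lemma}
\begin{proof}
It suffices to count the solutions, since we can then find one by binary search with unary constraints.
Sort the lists so that membership can be tested quickly.
The number of solutions is the sum, over $[U]^j$, of the product of the indicator functions of the constraints.
For a list of disallowed tuples, this indicator is one minus the indicator of the list.
Expanding the product expresses the count as a signed sum of boundedly many counts in which every list consists of allowed tuples.

Consider one of these counts.
As long as possible, select a constraint having at least three variables that occur in no previously selected constraint.
Let $t$ be the number of selected constraints.
Enumerate the at most $M^t$ consistent choices of one allowed tuple for each of them.
Each choice leaves $j'\le j-3t$ variables unassigned, and no constraint contains more than two of these.
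If $j'\le2$, we try all $U^{j'}=U^{\kappa(j')}$ extensions.
Otherwise, after checking the constraints with no unassigned variable, the valid extensions are the $j'$-cliques of a $j'$-partite graph with at most $U$ vertices in each part.
We build this graph and count its cliques in time $\Ot(U^{\kappa(j')})$.
The total is $\Ot(M+M^tU^{\kappa(j-3t)})$, which is within the stated bound.
\end{proof}

Now let $\psi$ be a normalized simple formula, so that every clause is negative or an implication.
Form the digraph with an arc from $x$ to $y$ for each implication $\neg x\lor y$, and call its strongly connected components \emph{blocks}.
For a block $e$, let $D(e)$ be the set of blocks reachable from $e$, including $e$ itself.
A set of blocks is \emph{closed} if it contains $D(e)$ whenever it contains $e$.
For each negative clause, we call the set of blocks that it meets \emph{forbidden}.
The models of $\psi$ correspond to the closed sets with no forbidden subset, and we identify the two.
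The size of a block or a model is always its number of variables.

We call a block $e$ \emph{usable} if $D(e)$ is a model consisting of at most $w$ blocks.
The usable blocks and their sets $D(e)$ can be computed in time $\Ot(L)$.
To do so, process the blocks in reverse topological order, abandon $D(e)$ once it has more than $w$ members, and otherwise look up its at most $2^w$ subsets among the forbidden sets.
If a usable block $e$ has size at least $w$, we return $D(e)$.
We therefore assume that all usable blocks have size less than $w$.

\begin{observation}\label{obs:minimal}
Let $S$ be inclusion-wise minimal among the models of size at least $w$.
Then $S$ consists of at most $w$ blocks, all of them usable, and at most $\ceil{w/2}$ of them have size two or more.
\end{observation}
\begin{proof}
A closed subset of a model is a model.
Some block of $S$ is reachable from no other block of $S$, and removing it leaves a model, which has size at most $w-1$.
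This gives both bounds, since $\floor{(w-1)/2}+1=\ceil{w/2}$.
Each $e\in S$ is usable because $D(e)\subseteq S$.
\end{proof}

A \emph{pattern} consists of an integer $j\le w$, sizes $s_1,\dots,s_j\in[w-1]$ with sum at least $w$, and sets $B_i\subseteq[i-1]$ for $i\in[j]$ such that $h\in B_i$ implies $B_h\subseteq B_i$.
A \emph{realization} of the pattern is a sequence $e_1,\dots,e_j$ of distinct usable blocks, with no forbidden subset, such that
\[
|e_i|=s_i\qquad\text{and}\qquad D(e_i)\setminus\{e_i\}=\{e_h:h\in B_i\}\qquad\text{for all } i\in[j].
\]
Every realization is a model of size at least $w$.
Conversely, by Observation~\ref{obs:minimal}, a minimal such model listed in reverse topological order realizes some pattern.
The number of patterns is bounded, so it suffices to find a realization of a given pattern.

\begin{lemma}\label{lem:simple}
\prb{Large Model} for simple formulas is solvable in time $\Ot(L+\tau(w))$.
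\end{lemma}
\begin{proof}
Partition the usable blocks into \emph{classes} according to the pair $(D(e)\setminus\{e\},|e|)$.

Suppose first that a class $\mathcal C$ with pair $(B,s)$ has $t\ge w+\sqrt{2wm}$ members.
Since $B\cup\{e\}$ is a model for every $e\in\mathcal C$, each forbidden subset of $B\cup\mathcal C$ contains at least two members of $\mathcal C$.
For each such subset, join two of these members by an edge.
The resulting graph on $\mathcal C$ has at most $m$ edges.
The minimum-degree greedy algorithm attains Tur\'an's bound, and so it finds an independent set $J$ with $|J|\ge t^2/(t+2m)\ge w$.
We return the model $B\cup J$.

We may now assume that every class has at most $U=O(\nu)$ members, and we number the members of each class.
There are $O(m)$ usable blocks: at most $m$ have an outgoing arc, and the others lie in fewer than $w$ classes.

Fix a pattern.
For $z\in[U]^j$, define $e_i(z)$ recursively as member number $z_i$ of the class with pair $(\{e_h(z):h\in B_i\},s_i)$.
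It is undefined if one of these $e_h(z)$ is undefined or if there is no such member.
The realizations correspond to the vectors $z$ that satisfy the following constraints:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(1)] for each $i$, the block $e_i(z)$ is defined;
\item[(2)] for each $h<i$, $e_h(z)$ and $e_i(z)$ are not the same block;
\item[(3)] for each nonempty $I\subseteq[j]$, the blocks $e_i(z)$ with $i\in I$ do not form a forbidden set.
\end{enumerate}

The block $e_i(z)$ depends only on the coordinates of $z$ in $B_i\cup\{i\}$.
If $e_i(z)=e$, then each of these coordinates is the number of a block in $D(e)$.
Hence, for each usable block $e$, at most $w^w$ assignments to these coordinates give $e_i(z)=e$, and we can list them in time $\Ot(1)$.
There are $O(m)$ usable blocks and at most $m$ forbidden sets, and only forbidden sets with at most $j$ members matter.
It follows that each constraint in (1) is given by a list of $O(m)$ allowed tuples, and each constraint in (2) and (3) by a list of $O(m)$ disallowed tuples.
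Lemma~\ref{lem:csp} with $M=O(m)$ completes the proof.
\end{proof}

In a general Horn formula, a minimal model of size at least $w$ can have unboundedly many blocks.
However, the clauses responsible for this give us three true variables for a single guess.

\begin{lemma}\label{lem:horn}
\prb{Large Model} is solvable in time $\Ot(\tau(w)+m^{\ceil{w/3}}L)$.
\end{lemma}
\begin{proof}
Call a clause of the input $\psi$ \emph{long} if it has a positive literal and at least two negative literals.
Deleting the positive literal from every long clause gives a normalized simple formula $\psi'$.
Every model of $\psi'$ is a model of $\psi$.
A model of $\psi$ that violates $\psi'$ contains all variables of some long clause.

We first apply Lemma~\ref{lem:simple} to $\psi'$.
If this gives no model of size at least $w$, we try each long clause in turn and set all its variables to true.
If the result is satisfiable, its least model $K$ has size at least three.
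If $|K|\ge w$, we return $K$.
Otherwise we substitute $1$ for the variables in $K$, recurse with parameter $w-|K|$, and add $K$ to any model found.
By the first paragraph, this search is exhaustive.

At depth $t$ there are at most $m^t$ calls, each with a positive parameter of at most $w-3t$.
Thus $t\le\ceil{w/3}-1$.
Each such call spends time $\Ot(mL+\tau(w-3t))$, and $m^t\tau(w-3t)\le\tau(w)$.
\end{proof}

Combining Theorem~\ref{thm:halving} with Lemmas~\ref{lem:simple} and~\ref{lem:horn}, we obtain our main upper bound.

\begin{theorem}\label{thm:upper}
For a requirement of rank $r$, \prb{Diverse Solutions} is solvable in time $\Ot(L+\tau(r))$ for $2$CNF and antimonotone formulas, and in time $\Ot(\tau(r)+m^{\ceil{r/3}}L)$ for Horn and dual Horn formulas.
\end{theorem}

For $2$CNF formulas and $r\ge2$, the bound is at most $\Ot(L^{\kappa(r)/2})$, which is nearly linear for $r=2$.
By Theorem~\ref{thm:lower}(a), lowering this exponent for even one requirement of rank $r\ge3$ would lower the exponent $\kappa(r)$ for $r$-\prb{Clique}.

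\begin{corollary}\label{cor:upper}
For $2$CNF, Horn, and dual Horn formulas, \prb{Diverse Solutions} is solvable in time $f(k,d)L^{\omega d/12+2}$.
If the formula has at most $n$ variables and at most $n^\gamma$ clauses, it is also solvable in time $f(k,d)\,n^{g(\gamma)d}L^{O(1)}$.
\end{corollary}
\begin{proof}
Since $r\le(d+1)/2$ and $2\le\omega\le3$, both $\kappa(r)/2$ and $\ceil{r/3}+1$ are at most $\omega d/12+11/6$.
This gives the first bound.

\prb{Large Model} can also be solved by setting each $w$-set of variables to true and testing satisfiability.
Taking the faster of this method and Lemma~\ref{lem:horn}, we obtain time $f(k,d)\,\Phi^rL^{O(1)}$, where
\[
\Phi=\min\bigl\{n,\max\{m^{1/3},\nu^{\omega/3}\}\bigr\}.
\]
We have $\Phi\le n^{2g(\gamma)}$ and $\Phi\le L$, so $\Phi^r\le n^{g(\gamma)d}L$.
\end{proof}

In terms of the number of variables, the $2$CNF case is tied to $r$-\prb{Clique} whatever the true complexity of that problem is.

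\begin{theorem}\label{thm:equiv}
Fix a requirement of rank $r\ge3$ and a real $c\ge2$.
\prb{Diverse Solutions} for $2$CNF formulas is solvable in time $O(n^c)$ if and only if $r$-\prb{Clique} is solvable in time $O(N^c)$.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:lower}(a).
For the other, by Theorem~\ref{thm:halving} and $L=O(n^2)$, it suffices to solve \prb{Large Model} with $w\le r$ for simple $2$CNF formulas.
Forbidden sets now have at most two members.
Storing them in a matrix, we compute the usable blocks in time $O(n^2)$.

For each pattern, form a $j$-partite graph whose $i$-th part consists of copies of the usable blocks $e$ with $|e|=s_i$ and $|D(e)|=|B_i|+1$.
For $h<i$, join $e$ in part $h$ to $e'$ in part $i$ if $e\ne e'$, the set $\{e,e'\}$ is not forbidden, and $h\in B_i$ implies $e\in D(e')$.
In a $j$-clique $e_1,\dots,e_j$, the $|B_i|$ distinct blocks $e_h$ with $h\in B_i$ exhaust $D(e_i)\setminus\{e_i\}$.
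Thus the $j$-cliques are exactly the realizations.
After adding $r-j$ universal vertices, we have an instance of $r$-\prb{Clique} with $O(n)$ vertices.

To find a clique with a decision algorithm, split the vertices into $r+1$ nearly equal groups, delete a group whose removal leaves an $r$-clique, and repeat.
The running times form a geometric series with sum $O(n^c)$.
\end{proof}

\section{Classification of Boolean constraint languages}\label{sec:class}
We finally show that restricting the constraints produces only one other nonzero coefficient.
A \emph{language} $\Gamma$ is a finite set of nonempty Boolean relations.
A \emph{$\Gamma$-formula} is a conjunction of constraints $R(x_1,\dots,x_p)$ with $R\in\Gamma$.
Variables may repeat within a constraint, and constants are not allowed.
We regard $\Gamma$ as fixed.

The language is \emph{$0$-valid} (\emph{$1$-valid}) if each relation contains the all-$0$ (all-$1$) tuple.
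It is \emph{Horn}, \emph{dual Horn}, \emph{bijunctive}, or \emph{affine} if each relation is defined by a Horn, dual Horn, $2$CNF, or XOR formula, respectively.
These four properties are equivalent to closure under coordinate-wise $\land$, $\lor$, majority, and $a\oplus b\oplus c$, respectively~\cite{Schaefer}.
Following~\cite{KM}, we say that $\Gamma$ \emph{represents} a binary relation on $x,y$ if that relation results from some $R\in\Gamma$ by replacing each argument with $x$, $y$, $0$, or $1$.
We write NAND for $\neg x\lor\neg y$ and OR for $x\lor y$.

\begin{theorem}\label{thm:class}
For a language $\Gamma$, the first applicable case below describes \prb{Diverse Pair of Solutions} for $\Gamma$-formulas.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] If $\Gamma$ is Horn or $0$-valid, and is also dual Horn or $1$-valid, the problem is solvable in polynomial time.
If $\Gamma$ is affine, it is fixed-parameter tractable.
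\item[(ii)] If $\Gamma$ is not Horn, not dual Horn, and not bijunctive, the problem is NP-hard for $d=1$.
\item[(iii)] If $\Gamma$ represents neither NAND nor OR, the problem is solvable in time $f(d)L^{\omega d/24+2}$.
\item[(iv)] Otherwise, the problem is solvable in time $f(d)L^{\omega d/12+2}$.
\end{enumerate}
Let $q=\ceil{d/4}$ in case (iii) and $q=\ceil{d/2}$ in case (iv).
If $q\ge3$, then $q$-\prb{Clique} on $N$ vertices reduces in time $O(N^2)$ to an instance with parameter $d$ and $O(N)$ variables.
Hence, under the Clique conjecture, the coefficient of $d$ is optimal for every language in these two cases.
\end{theorem}

For example, the language consisting of implication and disequality falls under case~(iii), and the language consisting of NAND falls under case~(iv).
We use the following construction twice.
Suppose that $a,b\in R$ and $a\lor b\notin R$.
Replace an argument of $R$ by $0$, $t$, $x$, or $y$ according as the corresponding entries of $a$ and $b$ are $00$, $11$, $10$, or $01$.
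The resulting relation $Q(t,x,y)$ satisfies
\begin{equation}\label{eq:Q}
110,\ 101\in Q\qquad\text{and}\qquad 111\notin Q.
\end{equation}
Thus $Q(1,x,y)$ is either NAND or $x\ne y$.
If $R$ is closed under $\land$, then $100\in Q$, so it is NAND.

\begin{observation}\label{obs:iii}
In case (iii), $\Gamma$ is bijunctive, represents $x\ne y$, and is neither $0$-valid nor $1$-valid.
\end{observation}
\begin{proof}
By the construction above, a Horn language that is not dual Horn represents NAND.
Symmetrically, a dual Horn language that is not Horn represents OR.
A language with both properties falls under case~(i).
So $\Gamma$ has neither property, and it is bijunctive.
As $\Gamma$ is not dual Horn, the construction applies and yields $x\ne y$.
Finally, a $0$-valid bijunctive language is Horn, and a $1$-valid one is dual Horn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Cases (i) and (ii).}
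Under the first condition in (i), a satisfiable formula has a least and a greatest model.
Both can be found in polynomial time, and they maximize the distance.
The affine case follows from Theorem~\ref{thm:known}.

In case~(ii), $\Gamma$ is not Horn, dual Horn, bijunctive, or affine.
If it is neither $0$-valid nor $1$-valid, satisfiability is NP-hard~\cite{Schaefer}, and we add one unconstrained variable.
Otherwise, $\Gamma$ has exactly one of these two properties, so it is not closed under complementing tuples.
Juban~\cite{Juban} proved that, for such a language, it is NP-complete to decide whether a formula has a model other than a given one.
This is our problem with $d=1$.

\smallskip
\emph{Algorithms for (iii) and (iv).}
Case~(iv) follows from Corollary~\ref{cor:upper} by writing each constraint in CNF.

In case~(iii), let $\alpha$ be a satisfying assignment of the input.
Let $Y$ be a set of variables that have the same value under $\alpha$, each of which can be flipped on its own without violating a constraint.
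Any two variables of $Y$ can be flipped together, since otherwise a violated constraint would represent NAND or OR.
As $\Gamma$ is bijunctive, all of $Y$ can be flipped together.

Now write the input in $2$CNF and apply Theorem~\ref{thm:halving} and the algorithm of Lemma~\ref{lem:simple}.
Suppose that a class with pair $(B,1)$ has at least $2w-1$ members.
The model $B$ corresponds to a satisfying assignment $\alpha$ of the input, in which each member of the class is a variable that can be flipped on its own.
Among any $2w-1$ members, some $w$ have the same value under $\alpha$, and adding these to $B$ gives a model.
We find it by testing a bounded number of subsets.

If there is no such class, every coordinate $z_i$ with $s_i=1$ has fewer than $2w$ relevant values, and we enumerate them.
By Observation~\ref{obs:minimal}, we need only consider patterns with at most $\ceil{w/2}\le\ceil{d/4}=q$ other coordinates.
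Lemma~\ref{lem:csp} then gives total time $\Ot(L+L^{\kappa(q)/2})$, which is within the stated bound.

\smallskip
\emph{Reductions when $\Gamma$ is neither $0$-valid nor $1$-valid.}
We first simulate constants.
The language is not closed under complementing tuples.
Indeed, such a language is dual Horn if it is Horn, and vice versa.
If it is bijunctive, each relation is the conjunction of its projections to at most two coordinates; these are equalities, disequalities, or trivial, so the language is affine.
Either way, it would fall under case~(i).

Introduce variables $u_0,u_1$ and the constraints $R(u_{a_1},\dots,u_{a_p})$ for all $R\in\Gamma$ and $a\in R$.
They are satisfied by $(u_0,u_1)=(0,1)$.
They exclude $(0,0)$, $(1,1)$, and $(1,0)$, because $\Gamma$ is not $0$-valid, not $1$-valid, and not closed under complementing tuples, respectively.

Let $H$ be a graph, and consider $\varphi_H$ with $k=2$.
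All its clauses are NANDs.
In case~(iv), we can express $\varphi_H$ as a $\Gamma$-formula, after negating all its variables if $\Gamma$ represents only OR.
Since $2q-2<d\le2q$, Lemma~\ref{lem:reduction} gives the reduction.

In case~(iii), $\Gamma$ is not affine, so some $R\in\Gamma$ contains tuples $a,b,c$ with $a\oplus b\oplus c\notin R$.
Their majority $\mu$ belongs to $R$.
The sets $A,B,C$ of coordinates in which $a,b,c$ differ from $\mu$ are pairwise disjoint, and flipping $A\cup B\cup C$ in $\mu$ gives $a\oplus b\oplus c$.
This tuple violates a clause of a $2$CNF formula defining $R$.
That clause avoids one of the three sets, say $C$.
Hence flipping $A$ or $B$ in $\mu$ gives a tuple of $R$, whereas flipping both does not.
Consequently, $R$ expresses NAND on $x,y$ if its arguments may be constants, $x$, $y$, or their negations.

Give every variable $x$ of $\varphi_H$ a partner $\bar x$ with the constraint $x\ne\bar x$, which is available by Observation~\ref{obs:iii}.
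We can then express $\varphi_H$ as a $\Gamma$-formula, and all distances are doubled.
Since $4q-4<d\le4q$, Lemma~\ref{lem:reduction} gives the reduction.

\smallskip
\emph{Reductions for the remaining languages.}
By symmetry, assume that $\Gamma$ is $0$-valid.
By Observation~\ref{obs:iii}, we are in case~(iv).
The language is Horn, as a $0$-valid bijunctive language is Horn, and it is neither dual Horn nor $1$-valid.
The constraint $R(u_0,\dots,u_0)$ for a relation $R$ without the all-$1$ tuple forces $u_0=0$.
We can therefore use a relation $Q$ as in~\eqref{eq:Q}, which is closed under $\land$ and contains $100$ and $000$.

If $001\in Q$, then $Q(x,x,y)$ is NAND.
If $010\in Q$, then $Q(y,x,y)$ is NAND.
In both cases we can express $\varphi_H$.
Otherwise $011\notin Q$, because $011\land110=010$, and so $Q(0,x,y)$ forces $x=y=0$.
Replace every clause $\neg x\lor\neg y$ of $\varphi_H$ by $Q(t,x,y)$, using a single new variable $t$.
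As every variable of $\varphi_H$ occurs in a clause, the models are now $\emptyset$ and the sets $S\cup\{t\}$ for models $S$ of $\varphi_H$.
If $H$ has a $q$-clique, two models are still at distance $2q\ge d$.
If not, all distances are at most $\max\{q,2q-2\}<d$.
\end{proof}

We close with a question about Horn formulas.
Our bounds for them are tight only up to an additive constant in the exponent, because Lemma~\ref{lem:horn} may run a long unit propagation after each guess.
For the same reason, our argument does not reduce the Horn case to \prb{Clique}.
We do not know whether \prb{Diverse Pair of Solutions} for Horn formulas belongs to W[1].

\end{document}
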